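# Blocking consensus among increasingly stubborn voters: the sharp threshold on the complete graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the consensus condition of Ohlin, Bencherki and Tegling can be improved for the concatenated Friedkin–Johnsen model with median voting and increasing stubbornness. As in their result, the graph is complete with equal weights. Let $\rho\in(0,1]$ bound the product of the feedback gain and the initial opinion spread, and let $\tau_n(\rho)$ be the highest level of initial stubbornness below which $n$ agents always reach consensus. The known bound is $\tau_n(\rho)\ge1-\rho$. We prove that, for fixed $\rho$,

$$\tau_n(\rho)=\tau(\rho)+\kappa(\rho)\frac{\log n}{n}+O\Big(\frac1n\Big),$$

where $\tau$ and $\kappa>0$ are determined by explicit planar recursions. Two almost identical dissenters facing a unanimous majority attain this threshold up to $O(1/n)$. The curve $\tau$ is not semialgebraic, so the limiting consensus region is not a sublevel set of any polynomial Lyapunov function. For independent uniform initial data, the limiting threshold is $\tau(\rho/2)$ instead.

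## I. Introduction

In a long negotiation, discussion brings opinions together, while lost votes may make the losers less willing to move. Whether the group eventually agrees depends on which effect is faster.

The Friedkin–Johnsen (FJ) model [1] adds attachment to an initial opinion to DeGroot averaging [2]. In its concatenated form, each discussion starts where the previous one ended. Consensus in this form has been studied for constant stubbornness [3], and for stubbornness and graphs that vary between issues [4].

Ohlin, Bencherki and Tegling [5] let stubbornness grow with an agent's distance from the median vote. On the complete graph with equal weights, they obtain consensus when $c\,d(0)+\theta_{\max}<1$. Here $c$ is the feedback gain, $d(0)$ the initial spread and $\theta_{\max}$ the largest initial stubbornness. Their argument compares the group with a planar system in which both extremes lose every vote. They point out that this scenario cannot occur, and their simulations show consensus beyond the certified region. Later work [6] treats a different rule, which switches between partial and full stubbornness. To our knowledge, the threshold for the rule of [5] has remained unknown.

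We find this threshold for fixed $\rho=c\,d(0)$, up to an error $O(1/n)$. Although the comparison scenario is infeasible, its separating curve $\tau$ is the exact limit for large groups (Theorem III.1). The extremal example needs two dissenters. They start on the same side of the majority and freeze at different opinions before the majority reaches them. Our main result, Theorem IV.1, shows that a finite group tolerates an additional $\kappa(\log n)/n+O(1/n)$ of stubbornness, and no more. We also show that the uniform sampling used in the simulations of [5] misses the worst case by a factor of two in the spread as $n\to\infty$ (Theorem V.1).

The planar system, the idea of comparing with it, and the linear Lyapunov function used below come from [5]. Separating curves are a familiar feature of monotone planar maps; see, for example, [7].

### A. Notation

We usually omit the issue index $s$, and a prime denotes the value at issue $s+1$. We write $t_\pm=\max(\pm t,0)$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. Logarithms are natural. The median of an even number of values is the midpoint of the middle two.

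## II. Problem setup

### A. The model with voting feedback

There are $n\ge2$ agents with opinions $y_i\in[0,1]$ and initial stubbornness $\theta_i(0)\in[0,1)$, not all zero. During issue $s$,

$$y_i(s,t+1)=\frac{1-\theta_i(s)}{n}\sum_j y_j(s,t)+\theta_i(s)y_i(s,0),$$

and then $y_i(s+1,0)=y_i(s,\infty)$. After the issue, $\theta_i$ increases by $c(1-\theta_i)$ times the distance from $y_i(s,\infty)$ to the median, where $c\in(0,1]$.

Put $x_i(s)=c\,y_i(s,0)$ and $u_i=1-\theta_i$. Let $a,b,\bar x,\mu$ be the minimum, maximum, mean and median of the $x_i$, and let $\delta_i=|x_i-\mu|$. Solving for the limit of each discussion gives

$$x_i'=\theta_ix_i+u_im,\qquad u_i'=u_i(1-\delta_i'),\qquad m=\frac{\sum_j\theta_jx_j}{\sum_j\theta_j}=\bar x'. \tag{1}$$

These equations are invariant under translation and reflection of the opinions. We write $D=b-a$ and $U=\min_i u_i$. At least half the opinions are at least $\mu$, and $\mu$ minimizes the total absolute deviation. Hence

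$$\mu-a\le2(\bar x-a),\qquad n|\mu-\bar x|\le\sum_i\delta_i\le\sum_i|x_i-\bar x|. \tag{2}$$

### B. The consensus threshold

The intervals $[a(s),b(s)]$ are nested, so consensus is equivalent to $D(\infty)=0$.

**Definition 1.** Let $\rho\in(0,1]$ and $\theta\in(0,1)$. An initial state is *$(\rho,\theta)$-bounded* if $D(0)\le\rho$ and $\max_i\theta_i(0)\le\theta$. The threshold $\tau_n(\rho)$ is the supremum of those $\theta$ for which every $(\rho,\theta)$-bounded state of $n$ agents reaches consensus.

No condition involving only $n$ and upper bounds on $c\,d(0)$ and $\theta_{\max}$ can go beyond $\tau_n$.

## III. The limiting consensus region

### A. The two-agent problem

For two equally stubborn agents, $(\delta_1,u_1)$ follows the planar system

$$p_{s+1}=(1-q_s)p_s,\qquad q_{s+1}=(1-p_{s+1})q_s. \tag{3}$$

We consider (3) from $(p_0,q_0)=(\rho,1-\theta)$, for any $\rho\in[0,1]$. Its orbits are ordered: raising $\rho$ or $\theta$ cannot lower any $p_s$ or raise any $q_s$. The numbers $p_sq_s=p_s-p_{s+1}$ are nonincreasing with sum at most one. This and a direct computation give

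$$p_sq_s\le\frac1{s+1},\qquad p'-q'=p-q-pq^2. \tag{4}$$

Define $R(\rho,\theta)=\lim p_s$ and $H(\rho,\theta)=\lim(p_s-q_s)$. By (4), $R=H_+$ and

$$0\le p_s-q_s-H\le q_s(p_s-R)\le\frac1{s+1}. \tag{5}$$

Thus $H$ and $R$ are continuous. If $H\ge0$, then $p'\ge q'$, so $1/q'\ge1/q+1$. Together with (5), this gives

$$q_s\le\frac1{s+1},\qquad p_s\le R+\frac1s\qquad(H\ge0,\ s\ge1). \tag{6}$$

We will compare (3) with other sequences satisfying $0\le\tilde p\le p$ and $\tilde q\ge q$. Define their *loss* and their distance from the orbit by

$$\ell=(\tilde p-\tilde q)-(\tilde p'-\tilde q')-\tilde p\tilde q^2,\qquad E=(p-\tilde p)+(\tilde q-q).$$

By (4), $E'=E-q^2(p-\tilde p)+\tilde p(q+\tilde q)(\tilde q-q)+\ell$. Therefore

$$(1-q^2)E+\ell\ \le\ E'\ \le\ (1+2\tilde p\tilde q)E+\ell. \tag{7}$$

**Lemma III.1.** *For $\rho\in(0,1]$, the function $H(\rho,\cdot)$ has a unique zero $\tau=\tau(\rho)$, and $e^{-\rho}\le\tau\le1/(1+\rho)$. Let $(\tilde p,\tilde q)$ be the orbit of (3) from $(\rho,1-\tau)$, and let*

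$$\xi'=(1-\tilde q)\xi+\tilde p\zeta,\qquad \zeta'=(1-\tilde p')\zeta+\tilde q\xi',\qquad(\xi_0,\zeta_0)=(0,1). \tag{8}$$

*Then $\gamma(\rho)=\lim(\xi_s+\zeta_s)$ exists in $(0,\infty)$, and*

$$R(\rho,\tau+\varepsilon)=\gamma\varepsilon+O(\varepsilon^{3/2})\qquad\text{as }\varepsilon\downarrow0.$$

*Proof.* At $s=0$, (5) gives $H\ge\theta(1+\rho)-1$. If $H\ge0$, then $q_s\to0$, and the identity $1-q'=(1-q)(1+pq)$ gives $1\le\theta e^\rho$. So a zero $\tau$ exists in the stated interval.

Let $(p,q)$ be the orbit for $\theta=\tau+\varepsilon$ with $\varepsilon>0$. It has $H\ge0$ by monotonicity. Applying (6) and (7) with $\ell=0$ gives $H=E_\infty\ge(1-q_0^2)\varepsilon/2>0$. This proves uniqueness. Also $E_s\le e^2\varepsilon$ for all $s$, since $\sum\tilde p\tilde q\le1$.

The pair $(p-\tilde p,\tilde q-q)/\varepsilon$ satisfies (8) with the coefficient $\tilde q$ replaced by $q$. Both linear recursions have nonnegative matrices whose column sums lie in $[1-\tilde q^2,\,1+2\tilde p\tilde q]$. These sums are positive, and are $1+O(s^{-2})$ by (6). Hence $\gamma$ exists in $(0,\infty)$, and

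$$\gamma=\xi_s+\zeta_s+O(1/s),\qquad R/\varepsilon=E_s/\varepsilon+O(1/s).$$

Corresponding matrices differ by $O(\varepsilon)$, and products of consecutive matrices have $1$-norm at most $e^2$. Thus $E_s/\varepsilon=\xi_s+\zeta_s+O(s\varepsilon)$. Take $s=\lceil\varepsilon^{-1/2}\rceil$. ∎

Remark III.1 of [5] notes that other Lyapunov functions certify larger regions. No polynomial or rational one has the whole region as a sublevel set.

**Proposition III.1.** *The region $\{(\rho,\theta):0<\rho\le1,\ 0<\theta\le\tau(\rho)\}$ is not semialgebraic.*

*Proof.* We follow poles along orbits, as in singularity confinement [8]. If the region were semialgebraic, an arc $\{(\rho,1-\tau(\rho)):0<\rho<\rho_0\}$ would lie on an irreducible algebraic curve. Neither coordinate is constant on the arc, since $0<1-\tau\le\rho$.

The map (3) is birational. It sends the arc injectively into itself, because it preserves $H$ and decreases $p$. It therefore induces an automorphism of the curve's compact Riemann surface. Consequently $w_{2s}=p_s$ and $w_{2s+1}=q_s$, for $s\in\mathbb Z$, are nonconstant meromorphic functions of bounded degree. They satisfy $w_{k+2}=w_k(1-w_{k+1})$.

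Choose a pole of $w_1$, and let $o_k$ be the pole order of $w_k$ there, counting zeros negatively. If $o_0\ge0$, then $o_{k+2}=o_k+o_{k+1}$ for all $k\ge0$. If $o_0<0$, the backward recursion gives $o_{1-2j}=o_1$ and $o_{-2j}=o_0-jo_1$ for all $j\ge0$. In both cases the orders are unbounded, contradicting the degree bound. ∎

### B. Comparison with an arbitrary group

From (1),

$$b'-m\le(1-U)(b-m),\qquad m-a'\le(1-U)(m-a). \tag{9}$$

Thus $D'\le(1-U)D$. Also $U'\ge U(1-\max_i\delta_i')\ge U(1-D')$. By induction, every $(\rho,\theta)$-bounded state satisfies

$$D(s)\le p_s,\qquad U(s)\ge q_s. \tag{10}$$

The loss of $(D,U)$ equals $(1+U)[(1-U)D-D']+[U'-U(1-D')]$. Hence

$$\ell\ \ge\ [a'-a-U(m-a)]+U\min(\mu'-a',\,b'-\mu'), \tag{11}$$

and both terms on the right are nonnegative. In particular, $V=D-U$ is nonincreasing.

If consensus fails, then $\sum U<\infty$, so $V$ decreases to $D(\infty)>0$. Thus $D>U$ at every issue, which recovers the criterion of [5].

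### C. The one-versus-all problem

**Example III.1.** Let one agent oppose $n-1\ge2$ identical agents of stubbornness $\theta\in(0,1)$. The majority holds the median, so its stubbornness is constant. By (1),

$$D'=\frac{n\theta\theta_1}{(n-1)\theta+\theta_1}D\le\frac{n\theta}{(n-1)\theta+1}D.$$

Consensus therefore holds for every finite $n$, even when the $n=\infty$ system (3) predicts disagreement.

A version of this holds in every state: a single agent may be arbitrarily stubborn.

**Proposition III.2.** *If, at some issue, all agents but at most one satisfy $u_i\ge16D$, then consensus is reached.*

*Proof.* Call that issue $0$ and the exceptional agent $1$. Suppose consensus fails, and put $w=8D(0)$. Then $u_1(0)<D(0)<w$. Let $T\le\infty$ be the first issue at which $u_i<w$ for some $i\ge2$.

Before $T$, agent $1$ is the most stubborn. If it holds an extreme opinion, it holds the same extreme at the next issue. It cannot hold both extremes, so after reflection we may assume that it never holds the minimum up to issue $T$. Then $a'-a\ge w(m-a)$ for $s<T$, and so $\sum_{s<T}(m-a)\le1/8$.

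For $i\ge2$, put $f_i=x_i-a\in[0,D(0)]$. The inequality $f_i'\le\theta_if_i+u_i(m-a)$ rearranges to

$$f_i'\le\frac{\theta_i}{u_i}(f_i-f_i')+(m-a).$$

Before $T$, the ratio $\theta_i/u_i$ is nondecreasing and at most $1/w$. Summation by parts gives $\sum_{s<T}f_i'\le1/4$. By (2), $\delta_i'\le f_i'+2(m-a)$, so $\sum_{s<T}\delta_i'\le1/2$.

If $T$ were finite, we would have $u_i(T)\ge u_i(0)/2\ge w$ for all $i\ge2$. Hence $T=\infty$. But then $D'\le n(m-a)\to0$, a contradiction. ∎

### D. Worst case: two versus all

Let $n\ge5$, let every agent have initial stubbornness $\theta$, and take

$$x(0)=(\rho,\rho_2,0,\dots,0),\qquad 0<\rho_2<\rho. \tag{12}$$

Agents $3,\dots,n$ stay together, hold the median and keep stubbornness $\theta$. For $j=1,2$ put $z_j=x_j-x_3$, and let

$$\sigma=z_1+z_2,\qquad \nu=m-x_3=\frac{\theta_1z_1+\theta_2z_2}{\sum_i\theta_i},\qquad\lambda=\frac{1-\theta}{n\theta}.$$

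Then (1) becomes

$$z_j'=\theta_j(z_j-\nu)+\theta\nu,\quad u_j'=u_j(1-|z_j'|),\quad \sigma'=n\theta\nu,\quad x_3'-x_3=\lambda\sigma'. \tag{13}$$

The next lemma shows that sufficiently stubborn dissenters barely move, even if the majority passes one of them.

**Lemma III.2.** *If $u_1(T),u_2(T)\le u\le(1-\theta)/2$, then agents $1$ and $2$ together travel at most $4u/(\theta(1-\theta))$ after issue $T$.*

*Proof.* Let $M$ be their total travel over a finite interval of issues starting at $T$. Since $\theta_j(x_j'-x_j)=u_j(\sigma'/n-z_j')$,

$$\theta|x_j'-x_j|\le u_j-u_j'+u|\sigma'|/n.$$

Moreover, $(1+2\lambda)\sigma'=\sigma+(x_1'-x_1)+(x_2'-x_2)$. Taking absolute values and summing gives $2\lambda\sum|\sigma'|\le2+M$. Therefore

$$\theta M\le2u+\frac{u\theta}{1-\theta}(2+M)\le\frac{2u}{1-\theta}+\frac{\theta M}2.\qquad∎$$

**Theorem III.1.** *Let $\rho\in(0,1]$ and $\theta\in(0,1)$. The supremum of $D(\infty)$ over $(\rho,\theta)$-bounded states of (1) is at most $R(\rho,\theta)$ for every $n$, and tends to $R(\rho,\theta)$ as $n\to\infty$. Thus consensus is guaranteed for all group sizes if and only if $\theta\le\tau(\rho)$.*

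*Proof.* The upper bound is (10). Suppose $R(\rho,\theta)>0$. Given a small $\varepsilon>0$, use continuity to choose $\rho_2<\rho$ with $R(\rho_2,\theta)=\varepsilon$. Fix $T>1/\varepsilon$ and start from (12).

Since $|\nu|\le2/(n\theta)$, the pairs $(z_j(T),u_j(T))$ converge as $n\to\infty$ to the values of the planar orbits from $(\rho,1-\theta)$ and $(\rho_2,1-\theta)$. By (6), for large $n$,

$$u_1(T),u_2(T)\le\varepsilon,\qquad x_1(T)-x_2(T)\ge R(\rho,\theta)-3\varepsilon.$$

Lemma III.2 now gives $D(\infty)\ge R(\rho,\theta)-O(\varepsilon)$. ∎

## IV. The threshold for finitely many voters

**Theorem IV.1.** *For the model (1) and each fixed $\rho\in(0,1]$,*

$$\tau_n(\rho)=\tau(\rho)+\kappa(\rho)\frac{\log n}n+O\Big(\frac1n\Big),\qquad \kappa=\frac{2(1-\tau)}{\tau\gamma},$$

*with $\tau$ and $\gamma$ as in Lemma III.1.*

Informally, each dissenter must lower its $u_j$ to order $1/n$. While doing so, it pulls the majority a distance of about $\lambda\log n$ towards itself. Two dissenters are necessary, and the planar distance $R$ must cover both pulls.

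In this section and the Appendix, $n$ is sufficiently large and $\tau<\theta\le\tau+2\kappa(\log n)/n$. The orbit $(p,q)$ starts from $(\rho,1-\theta)$, and

$$\eta=R(\rho,\theta)=O\big((\log n)/n\big).$$

Constants $C$ and $K$, and all implied constants, depend only on $\rho$.

**Proposition IV.1.** *There is a constant $K$ such that, if $\eta\ge2\lambda\log n+K/n$, then the state (12) with $\rho_2=\rho-1/n$ does not reach consensus.*

*Proof.* Put $\varepsilon=\tau^2(1-\tau)/50$. Let $T$ be the first issue with $u_2\le\varepsilon/n$ or $z_2<u_2$. As in (6), $u_2(s)\le1/(s+1)$ for $s<T$. Hence $T\le n/\varepsilon$.

*The dissenters remain distinct.* Put $\xi=z_1-z_2$, $\zeta=u_2-u_1$ and $G=\xi+\zeta$, so that $G(0)=1/n$. We claim that $z_2,\xi,\zeta\ge0$ and $G\le e^2/n$ up to issue $T$.

Suppose this holds up to some $s<T$. Then $z_1\le(1+e^2/\varepsilon)z_2$, so $0\le\nu\le\sigma/(n\theta)\le z_2$. By (13), $z_2'\ge0$ and

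$$\xi'=\theta_1\xi+(z_2-\nu)\zeta\ge0,\qquad\zeta'=(1-z_2')\zeta+u_1\xi'\ge0.$$

Adding these gives

$$G'=(1-u_1^2)\xi+\big[1+(u_1+u_2)(z_2-\nu)-\theta\nu\big]\zeta. \tag{14}$$

The numbers $u_2(z_2-\nu)=x_2-x_2'$ are nonnegative so far, and sum to at most one. Thus $G'\le e^2/n$, proving the claim.

Since $u_2(T-1)>\varepsilon/n$, we have $\sum_{s=1}^{T-1}z_2(s)\le\log(n/\varepsilon)$. As $\sigma=2z_2+\xi$,

$$\sum_{s<T}\sigma'\le2\log n+C. \tag{15}$$

In particular, $\sum_{s<T}\nu=o(1)$. Then (14) yields

$$G(T)\ge\frac1n\prod_{s<T}(1-u_1^2)(1-\nu)\ge\frac\theta{4n}. \tag{16}$$

*They freeze before the majority arrives.* For $s<T$ we have $z_2'=(1-u_2)z_2-g$, where $g=(\theta_2-\theta)\nu\in[0,\lambda\sigma']$. The pair $(z_2,u_2)$ therefore has loss $(1+u_2)g$. By (10), we may apply (7) to it, with $E_0=1/n$. Using $\sum_{s<r<T}z_2(r)u_2(r)\le p_s$ and $u_2(s)\le z_2(s)\le p_s$, we obtain

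$$E_T\le\frac{e^2}n+\lambda\sum_{s<T}e^{3p_s}\sigma(s+1)\le\frac{e^2}n+\lambda\sum_{s<T}\big(\sigma(s+1)+40p_s^2\big).$$

The last step uses $e^{3p}\le1+20p$ on $[0,1]$ and $\sigma(s+1)\le2p_s$. By (6), $\sum_{s<T}p_s^2\le C$. Hence (15) gives $E_T\le2\lambda\log n+C/n$. For $K\ge C$,

$$z_2(T)-u_2(T)=p_T-q_T-E_T\ge\eta-E_T\ge0.$$

The definition of $T$ now forces $u_1(T)\le u_2(T)\le\varepsilon/n$. By (16) and Lemma III.2,

$$nD(\infty)\ge\frac\theta4-\varepsilon-\frac{4\varepsilon}{\theta(1-\theta)}>0.\qquad∎$$

No other arrangement of opinions and stubbornness improves on this example by more than $O(1/n)$.

**Proposition IV.2.** *There is a constant $K$ such that, if some $(\rho,\theta)$-bounded state of $n$ agents does not reach consensus, then $\eta\ge2\lambda\log n-K/n$.*

The proof is given in the Appendix.

*Proof of Theorem IV.1.* Take $\theta=\tau+\kappa(\log n)/n+A/n$ for a fixed real $A$. By Lemma III.1,

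$$\eta=2\lambda\log n+\frac{\gamma A+o(1)}n.$$

For large positive $A$, Proposition IV.1 gives $\tau_n\le\theta$. For large negative $A$, Proposition IV.2 gives $\tau_n\ge\theta$. ∎

## V. Random examples

The simulations in [5] draw opinions and stubbornness uniformly. In large groups, this leads to a different threshold.

**Theorem V.1.** *Fix $\rho\in(0,1]$ and $\theta\in(0,1)$. In (1), let the $x_i(0)$ be uniform on an interval of length $\rho$ and the $\theta_i(0)$ uniform on $[0,\theta]$, all independent. As $n\to\infty$, the probability of consensus tends to $1$ if $\theta<\tau(\rho/2)$, and to $0$ if $\theta>\tau(\rho/2)$.*

*Proof.* Center the interval at zero. Let $(X_i,Y_i)$ start from $(x_i(0),u_i(0))$ and follow (1) with $m$ and $\mu$ replaced by $0$. Then $(|X_i|,Y_i)$ follows (3).

At each issue, these pairs are independent and identically distributed. Their law is invariant under $X\mapsto-X$, and $0$ lies in the support of $X$. The empirical median and weighted mean of the $X_i$ therefore tend to $0$ in probability. The median is $1$-Lipschitz in the maximum norm, so induction shows that, for each fixed $T$,

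$$\max_i\big(|x_i(T)-X_i(T)|+|u_i(T)-Y_i(T)|\big)\to0\quad\text{in probability}. \tag{17}$$

If $\theta<\tau(\rho/2)$, the orbit from $(\rho/2,1-\theta)$ has $2p_T<q_T$ for some $T$. By (17), $D(T)<U(T)$ with probability tending to one. Consensus follows from Section III-B.

If $\theta>\tau(\rho/2)$, continuity of $R$ gives $h>0$ with $\alpha=\Pr(X_1(\infty)>2h)>0$. Put $\varepsilon=\alpha h/4$, fix $T>1/(h\varepsilon^2)$, and let $I_\pm=\{i:\pm x_i(T)>h+2\varepsilon\}$. With probability tending to one, the following statements and their reflections hold:

1. More than half the agents have $x_i(T)\le h$.
2. The set $I_-$ is nonempty, and $u_i(T)\le\varepsilon^2$ for $i\in I_-$.
3. We have $\sum_{i\in I_-}(h-x_i(T)-2\varepsilon)\ge\sum_i(x_i(T)-h)_+$.

The first two follow from (4), (17) and the law of large numbers. The left side of the third is at least $\sum_i(-x_i(T)-h)_+-2\varepsilon n+2h|I_-|$. The third statement then follows from symmetry and $|I_-|\ge(\alpha-o(1))n$.

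On this event, we show by induction that $|m(s)|\le h$ for all $s\ge T$. Suppose this holds from $T$ through $s-1$. Up to issue $s$, each $x_i$ stays between $\min(x_i(T),-h)$ and $\max(x_i(T),h)$. Thus $|\mu|\le h$ by statement 1.

An agent in $I_\pm$ has $\delta_i\ge\varepsilon$ while it remains within $\varepsilon$ of $x_i(T)$. Its step at issue $r$ is then at most $\varepsilon^2(1-\varepsilon)^{r-T}$, so it does remain there through issue $s$. Statement 3 gives $\sum_i\theta_i(s)(x_i(s)-h)\le0$, that is, $m(s)\le h$. Reflection completes the induction. The two sets therefore stay apart forever. ∎

For illustration, take $\rho=1$, where the condition of [5] is empty. Iterating (3) and (8) gives the approximate values $\tau(1)\approx0.42$ and $\kappa(1)\approx1.0$, whereas the threshold for random data is $\tau(1/2)\approx0.62$. These decimals are not used in any proof.

## VI. Conclusion and future work

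On the complete graph with equal weights, the bound $1-\rho$ of [5] can be raised to $\tau(\rho)$, and no further uniformly in $n$. For $n$ agents and fixed $\rho$, the additional margin is $\kappa(\rho)(\log n)/n+O(1/n)$. We have not determined the term of order $1/n$, or the exact thresholds for small groups of three or more agents. Other weights and graphs are also outside the scope of these results.

## Appendix

### A. Proof of Proposition IV.2

Fix a $(\rho,\theta)$-bounded trajectory without consensus, and let $\ell$ be the loss of $(D,U)$. We show that small loss forces most agents to gather at one extreme. Two dissenters then drag that extreme along, and its displacement is itself a loss.

**Step 1: the loss budget.** By (6), $\prod_{r>s}(1-q_r^2)\ge(s+1)/(s+2)$. Since $E_\infty=\eta-D(\infty)$, the lower bound in (7) gives

$$D(\infty)+\sum_{s\ge0}\frac{s+1}{s+2}\,\ell(s)\le\eta. \tag{18}$$

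It also gives $E_s\le2\eta/\theta=o(1)$ for all $s$. Thus $(D,U)=(p,q)+o(1)$. In particular, $D$, $U$ and $1-U$ are at least $1/C$ at issues $0$, $1$ and $2$.

Define

$$B(s)=D(\infty)+\sum_{r\ge s}\ell(r),\qquad N=N_0+\big\lceil n(\ell(0)+\ell(1))\big\rceil,\qquad s_0=N^2.$$

Here $N_0$ is a sufficiently large integer depending only on $\rho$. The constants $C$ below do not depend on $N_0$. By (18), $B\le2\eta$ and $N\le C\log n$.

Let $S$ be the first $s\ge1$ such that

$$B(s)\ge(ns)^{-1/2}\qquad\text{or}\qquad s=\lfloor n/N^4\rfloor.$$

Then $S\ge n/(C\log^4n)>s_0$.

**Step 2: decay up to $S$.** Put $\Pi(s)=\prod_{r<s}(1-U(r))$, so that $U<D\le\Pi$. Since $DU\le D-D'$,

$$V(s)=B(s)+\sum_{r\ge s}D(r)U(r)^2\le B(s)+D(s)U(s).$$

The definition of $S$ therefore gives $\sum_{s=1}^SV(s)\le4$. For $s\ge1$ we have $D\le\theta$, and so $(1-U)/(1-D)\le\exp(V/(1-\theta))$. Hence, for $s\le S$,

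$$U(s)\ge U(0)\prod_{r=1}^s(1-D(r))\ge\Pi(s)/C.$$

It follows that $1/\Pi'-1/\Pi=U/\Pi'\asymp1$. Consequently

$$U(s)\asymp D(s)\asymp\Pi(s)\asymp1/s\qquad(1\le s\le S). \tag{19}$$

**Step 3: the first two issues.** Reflect and translate so that $a(1)=0$ and $\mu(1)\le D(1)/2$. By (11), $\mu(1)\le C\ell(0)\le CN/n$.

Choose $j$ with $x_j(2)=a(2)$. Since $a(2)<m(1)$, we have $x_j(1)\le m(1)$. At issue $1$, (11) gives

$$\ell(1)\ge\theta_jx_j+(u_j-U)m\ge(1-U)x_j.$$

Thus $x_j(1)=o(1)$ and $\delta_j(1)=o(1)$. It follows that

$$u_j(1)-U(1)\ge q_0-q_1-o(1)\ge1/C.$$

Inserting this in the first bound on $\ell(1)$ gives $m(1)\le CN/n$.

Next, $m(1)\sum_i\theta_i(1)=\sum_i\theta_i(1)x_i(1)\ge b(2)-m(1)\ge1/C$. Also, whenever $\theta_i(1)>\theta$,

$$\theta_i(1)-\theta\le\delta_i(1)\le\theta_i(1)x_i(1)/\theta+\mu(1).$$

Since stubbornness never decreases, these observations give

$$\sum_i\theta_i(s)\ge\frac n{CN}\quad(s\ge1),\qquad\sum_i(\theta_i(1)-\theta)_+\le CN. \tag{20}$$

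**Step 4: the majority stays together.** Put

$$e_i=x_i-\bar x,\qquad P=\sum_i(e_i)_+=\sum_i(e_i)_-,\qquad v=\bar x'-\bar x,\qquad L=\bar x-a.$$

Then $v=\sum_i\theta_ie_i/\sum_i\theta_i$ and $e_i'=\theta_i(e_i-v)$. Thus

$$P'=\sum_i\theta_i(e_i-v)_+=\sum_i\theta_i(v-e_i)_+. \tag{21}$$

Using the first sum when $v\ge0$ and the second otherwise gives $P'\le(1-U)P$. Moreover, $P\ge D/2$ and $P(2)\le n\,m(1)\le CN$. By (2), (19) and (20), for $2\le s\le S$,

$$\frac1{Cs}\le P\le\frac{CN}s,\qquad|\mu-\bar x|\le\frac{CN}{ns},\qquad|v|\le\frac{CNP}n\le\frac{CN^2}{ns}. \tag{22}$$

By (9), $L'\le(1-U)(L+|v|)$. So $L/\Pi$ increases by at most $CN^2/n$ per issue. As $L(2)\le m(1)$,

$$L(s)\le CN^2/n\qquad(2\le s\le S). \tag{23}$$

We also need to bound the growth of stubbornness. Since $u_i|e_i'|\le u_i|e_i-v|=|e_i-v|-|e_i'|$,

$$\theta_i'-\theta_i=u_i\delta_i'\le|e_i|-|e_i'|+|v|+|\mu'-\bar x'|.$$

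Summing from issue $2$ gives $\theta_i(s)\le\theta+g_i+CN^2(\log n)/n$ for $2\le s\le S$, where

$$g_i=(\theta_i(1)-\theta)_++\delta_i(2)+|e_i(2)|.$$

By (2), (20) and (22), $\sum_ig_i\le CN$. Set $\theta_*=\theta+n^{-1/2}$. Then $\theta_i\le\theta_*+g_i$ and $\sum_i\theta_i\le n\theta_*$. Since $(e_i)_-\le L$, the second sum in (21) gives

$$P'\le\theta_*(P+nv_+)+CN^3/n\qquad(2\le s<S). \tag{24}$$

**Step 5: two dissenters move the majority.** Fix $s\in[s_0,S]$. By Proposition III.2, two distinct agents $j$ have $u_j(s)<16D(s)\le C/s$. Both have $u_j(s_0)\ge1/(Cs_0)$. For $1\le r\le S$, the bound $\delta_j(r)\le\min(\theta,C/r)$ gives $-\log(1-\delta_j(r))\le\delta_j(r)+C/r^2$. So each of the two agents satisfies

$$\sum_{r=s_0+1}^s\delta_j(r)\ge\log(s/s_0)-C.$$

By (22) and (23), $\delta_j\le(e_j)_++CN^2/n$. Adding the two inequalities and using $s\le n/N^4$ yields

$$\sum_{r=s_0+1}^sP(r)\ge2\log(s/s_0)-C. \tag{25}$$

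Backward motion of the mean is negligible. For issues in $[s_0,S)$, we have $P\ge N^4/(Cn)$. If $v\le0$ at such an issue, (24) gives

$$P'\le(\theta_*+C/N)P\le\tfrac12(1+\theta_*)P,$$

provided $N_0$ is large. Since $P$ never increases, its sum over these issues is at most $CP(s_0)$. By (22), $\sum_{s_0\le r<S}v(r)_-\le CN^2/(ns_0)=C/n$.

Summing (24) over $s_0\le r<s$ gives

$$n\theta_*\sum_{r=s_0}^{s-1}v(r)_+\ge(1-\theta_*)\sum_{r=s_0+1}^sP(r)-C.$$

Now use (25) and $(1-\theta_*)/(n\theta_*)=\lambda-O(n^{-3/2})$. We obtain

$$\bar x(s)\ge\bar x(s_0)+2\lambda\log(s/s_0)-C/n\qquad(s_0\le s\le S). \tag{26}$$

The minimum follows the mean. Put $J(s)=a(s_0)+2\lambda\log(s/s_0)-a(s)$. By (9), $a'\ge(1-U)a+U\bar x'$. Hence (26) and (19) give, for $s_0\le s<S$,

$$J'\le(1-U)J+\frac{2\lambda}s+\frac{CU}n\le(1-U)J+\frac{C_1U}n$$

with $C_1$ depending only on $\rho$. Since $J(s_0)=0$, induction gives $J\le C_1/n$. Thus

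$$a(S)-a(s_0)\ge2\lambda\log(S/s_0)-C/n. \tag{27}$$

**Step 6: displacement is loss.** Let $s_0\le s<S$. For large $N_0$, (2), (19) and (23) give $\mu'-a'\le2L'\le D'/2$. Inequality (11) then becomes

$$\ell\ge(1-U)(a'-a)+U(\mu'-\bar x').$$

By (19) and (22),

$$\frac{s+1}{s+2}\,\ell\ge(a'-a)-\frac Cs(a'-a)-\frac{CN}{ns^2}.$$

On each block $[t,2t]\cap[s_0,S]$, the minimum $a$ increases by at most $CN^2/n$, by (22) and (23). Summing over dyadic blocks shows that the two error terms total at most $CN^2/(ns_0)=C/n$. Combining (18) and (27),

$$\eta\ge\tfrac12\big(\ell(0)+\ell(1)\big)+2\lambda\log(S/N^2)+\tfrac12B(S)-C/n.$$

Since $n\lambda\le C$, this implies

$$n(\eta-2\lambda\log n)\ge\frac{N-N_0}2-C\log N+\frac n2B(S)-C\log\frac nS-C.$$

If $S=\lfloor n/N^4\rfloor$, then $\log(n/S)\le4\log N+1$. Otherwise $nB(S)\ge\sqrt{n/S}$. Both $t/2-C\log t$ and $\sqrt t/2-C\log t$ are bounded below for $t\ge1$. In either case, the right side is at least $-K$ for a constant $K$ depending only on $\rho$. ∎
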